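# The Round Complexity of Ill-Conditioned Distributed Risk Minimization for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of rounds used by distributed primal-dual methods for regularized empirical risk minimization grows with the condition number. We determine how many rounds are needed when the condition number is unrestricted, for every convex loss $\phi$. The answer depends on $\phi$ through one number $p\in[2,\infty]$, which is one plus the Assouad dimension of the measure $\phi''$. Let $d$ be the dimension, and let each machine send $B$ data points or bits per round, where $d\le B\le\mathrm{poly}(d)$. Up to a factor $d^{o(1)}$, the optimal number of rounds is $1+d^{1/3}B^{-2/(3p)}$ if $p$ is finite, and $d$ otherwise. In particular, polylogarithmically many rounds of polynomial-size messages suffice exactly when $\phi''$ is a doubling measure. The upper bounds allow general convex regularizers and arbitrary partitions of the data. The lower bounds hold for all randomized protocols.

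## 1 INTRODUCTION

We study regularized *empirical risk minimization* (ERM) with linear predictors,

$$\min_{x\in\mathbb R^d}\ P(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+g(x),\tag{1}$$

where the $n$ data points are split arbitrarily among $K$ machines. The regularizer $g:\mathbb R^d\to[0,\infty]$ is closed and convex, with bounded sublevel sets.

The losses come from one convex, non-affine function $\phi:\mathbb R\to\mathbb R$, with conjugate $\phi^*$. A data point is a triple $(a_i,b_i,c_i)$ with $\phi^*(c_i)<\infty$, and

$$\phi_i(z)=\phi(z+b_i)-c_i(z+b_i)+\phi^*(c_i)\ \ge 0.\tag{2}$$

Taking $c_i=0$ gives the usual regression and margin losses. General $c_i$ gives a generalized linear model with response $c_i$.

### 1.1 COMMUNICATION AND CONDITIONING

Suppose that the losses are $(1/\gamma)$-smooth, $g$ is $\lambda$-strongly convex and $\|a_i\|_2\le R$. Set $\kappa=R^2/(\lambda\gamma)$. Motivated by problems with $\kappa\gg1$, Yu et al. (2017) designed a distributed saddle point method, DiSPA, for general losses and regularizers. Its accelerated version takes $\tilde O(\sqrt\kappa\log(1/\epsilon))$ rounds. This is the rate in the lower bound of Arjevani and Shamir (2015), which applies to a restricted class of algorithms.

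Such guarantees deteriorate without limit as $\kappa$ grows, and they treat all smooth losses alike. Yet for the square loss, messages of the size of a Hessian remove the dependence on $\kappa$ altogether. We ask which losses share this property, and what it costs to remove $\kappa$ for the others.

### 1.2 OUR APPROACH

Let $\omega(z,t)=\phi(z+t)+\phi(z-t)-2\phi(z)$. Define the *index* $p(\phi)$ as the infimum of all $p$ for which some $C_0\ge1$ satisfies

$$\omega(z,st)\le C_0\,s^p\,\omega(z,t)\qquad\text{for all }z\in\mathbb R,\ t>0,\ s\ge1.\tag{3}$$

The index is $\infty$ if there is no such $p$. We prove that with messages of $d^\beta$ data points or bits, $\beta\ge1$, the optimal number of rounds is $d^{\,e(\phi,\beta)+o(1)}$, where

$$e(\phi,\beta)=\begin{cases}\max\Big\{0,\ \dfrac13-\dfrac{2\beta}{3p(\phi)}\Big\},&p(\phi)<\infty,\\[2mm] 1,&p(\phi)=\infty.\end{cases}\tag{4}$$

Thus no convex loss has an exponent in $[1/3,1)$. Table 1 gives examples. Its third row shows that every finite index occurs among smooth losses.

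Table 1: The Index of Some Losses

| LOSS | INDEX |
|---|---|
| Square, asymmetric square | $2$ |
| $\lvert z\rvert^r$, $r>1$ | $\max\{2,r\}$ |
| $\phi''(z)=\min\{\lvert z\rvert^{r-2},1\}$, $r\ge2$ | $r$ |
| Hinge, smoothed hinge, Huber, logistic, Poisson | $\infty$ |

The proof has three parts.

1. For finite index, we give a primal-dual algorithm in which the machines keep dual variables and a central node solves a projection problem. A random pool of data points forces every rejected iterate to move the projection by a definite amount.
2. For arbitrary convex losses, we give a cutting-plane protocol whose cost does not depend on the conditioning.
3. For the lower bounds, we locate a point and a scale at which $\phi$ exhibits its index, and embed a pointer chasing problem there.

### 1.3 OTHER RELATED WORK

The closest upper bounds combine iterative refinement (Adil et al., 2019) with sparsification. Jambulapati et al. (2024) reduce (1), without a regularizer, to polylogarithmically many problems on $\tilde O(d)$ rows. They require divergences that are nearly symmetric, superlinear and at most quadratic. For $\ell_p$ regression with $p>2$, Adil et al. (2021) use $\tilde O(d^{p/2})$ rows. These results correspond to special cases of the value zero in (4).

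For $\ell_p$ regression, Jambulapati et al. (2022) need $\tilde O(d^{(p-2)/(3p-2)})$ linear system solves, each of which can be carried out in a few rounds of $\tilde O(d)$ rows. At this message size we obtain the optimal number of rounds, $\tilde O(d^{(p-2)/(3p)})$, although our central problem is harder than a linear system. Sample reuse (Jin et al., 2025) also trades data points for rounds, but its cost remains polynomial in $\kappa$.

Our communication model is that of Kane et al. (2019), who classify hypothesis classes for distributed learning. Assadi et al. (2019), Vempala et al. (2020) and Ghadiri et al. (2024) study communication for linear programming and regression. We know of no earlier classification of losses. Borrowed techniques are credited where they are used.

## 2 PRELIMINARIES

**Model.** All parties know $\phi$, $g$, $n$, $\epsilon\in(0,1/2]$ and a number $\Delta_0\ge P(0)$. They share random coins, and local computation is unrestricted. In one round each machine broadcasts at most $B\ge d$ *units*. A unit is a bit or one of the machine's own data points. Other real numbers must be encoded in bits.

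After one or more rounds, a central node that holds no data outputs $\hat x$. On every instance, with probability at least $2/3$, the output must satisfy

$$P(\hat x)-\min P\le\epsilon\Delta_0.\tag{5}$$

Every party can repeat the computations of the central node. No bound is imposed on $R$, $1/\lambda$ or $1/\gamma$. Note that $d$ data points have the size of a Hessian, so these messages are larger than those of DiSPA.

Put $L=\log_2(2nd/\epsilon)$. The notation $\tilde O$ hides powers of $L$. When (3) is assumed, these powers and the constants in $O(\cdot)$ may depend on $p$ and $C_0$.

**The index.** With $\mu=\phi''$ viewed as a measure,

$$\omega(z,t)=\int(|t|-|r-z|)_+\,d\mu(r).\tag{6}$$

For $t>0$, this lies between $\frac t2\mu[z-\frac t2,z+\frac t2]$ and $t\,\mu[z-t,z+t]$. Hence $p(\phi)-1$ is the Assouad dimension of $\mu$ (Fraser, 2020), with balls centered anywhere on the line. It is finite exactly when $\mu$ is doubling on $\mathbb R$. Also $p(\phi)\ge2$, because $\omega(z,t)=O(t^2)$ as $t\to0$ for almost every $z$.

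The next lemma is a one-dimensional form of a phenomenon known for the Monge–Ampère equation (Gutiérrez and Huang, 2000).

**Lemma 1.** *Under (3), $\phi$ is differentiable and $\omega(z,t)>0$ for $t\ne0$. There are $c_0\in(0,1)$ and $q>1$, depending only on $p$ and $C_0$, such that*

$$c_0\,\omega(z,t)\le\phi(z+t)-\phi(z)-t\phi'(z)\le\omega(z,t),\qquad \omega(z,t/2)\le2^{-q}\omega(z,t).$$

We use two known facts to encode messages.

**Fact 1.** A finite set of vectors contains a basis of its span in which every member of the set has coefficients in $[-1,1]$. (Take a basis of maximum volume and apply Cramer's rule.)

**Fact 2** (Cohen and Peng, 2015). For $v_1,\dots,v_m\in\mathbb R^d$ there are $\lambda_j\ge0$, of which $O(d\log 2d)$ are nonzero, such that

$$\sum_j|v_j^\top h|\le\sum_j\lambda_j|v_j^\top h|\le2\sum_j|v_j^\top h|\qquad\text{for all }h.$$

They are obtained by sampling according to upper bounds on the $\ell_1$ Lewis weights. Adding $1/m$ to each weight ensures that $|\log\lambda_j|=O(\log 2md)$ for all nonzero $\lambda_j$.

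## 3 DISTRIBUTED PRIMAL-DUAL FRAMEWORK

In Sections 3 and 4 we assume (3). The algorithm keeps a point $x$ and an estimate $\Delta$ of its suboptimality. Write $f=P-g$ and define

$$D_i(t)=\frac{\omega(a_i^\top x+b_i,t)}{n\Delta},\qquad D(h)=\sum_iD_i(a_i^\top h),$$

$$G(h)=\frac{\nabla f(x)^\top h+g(x+h)-g(x)}{\Delta}.$$

Lemma 1 gives

$$G(h)+c_0D(h)\le\frac{P(x+h)-P(x)}\Delta\le G(h)+D(h).\tag{7}$$

As in iterative refinement, we look for a direction $h$ with $G(h)$ negative and $D(h)$ polylogarithmic. The parameters are

$$T=\lceil d^{1/3}B^{-2/(3p)}\rceil,\qquad S=\lceil d+d^{p/2}T^{1-3p/2}\rceil,\qquad J=1+\lceil\log_2n\rceil,$$

$$A=C_0J,\qquad M=J\lceil\log_2(20nJ)\rceil,\qquad \sigma=2^{p+4}p,\qquad s_0=1/(TnJ).$$

Lemma 3 supplies a threshold $\Lambda_1$ with $A\le\Lambda_1=O(L^7)$. We set $\Lambda_2=16\sigma^p\Lambda_1$ and $\Lambda=2^{p+1}\Lambda_2$.

### 3.1 LOCAL SUBPROBLEMS

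The growth rate of $D_i$ may change from one scale to the next, so we replace $D_i$ by pieces of one fixed shape. Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi'(t)=\min\{t^{p-1},1\}$ for $t\ge0$. It satisfies

$$\psi(t)\le t\psi'(t)=\min\{|t|^p,|t|\}\le p\,\psi(t),\qquad\psi(st)\le s^p\psi(t)\quad(s\ge1).\tag{8}$$

For each $i$ and $0\le l<J$, let $r_{il}>0$ solve $D_i(r_{il})=2^{-l}$. The *atom* $j=(i,l)$ has weight $w_j=2^{-l}$ and vector $v_j=a_i/r_{il}$. A machine publishes an atom by sending its data point and $l$. Define

$$\Psi(h)=\sum_jw_j\psi(v_j^\top h),\qquad N_y(h)=\sum_jw_jy_j|v_j^\top h|.$$

Minimizing $\Psi$ is a saddle point problem, since

$$\Psi(h)=\max_{0\le y\le1}\Big\{N_y(h)-\sum_jw_j\psi^*(y_j)\Big\}.$$

Each machine keeps the dual variables $y_j$ of its atoms and has two local tasks.

First, it sparsifies its part of $N_y$ by Fact 2 and rounds the coefficients up to powers of two. Summing over machines gives a public seminorm with

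$$N_y\le\tilde N_y\le4N_y.\tag{9}$$

We always have $y_j\ge s_0^{p-1}$, so this costs $\tilde O(d)$ units per machine.

Second, it applies Fact 1 to its atoms of weight one and expands its part of $\nabla f(x)/\Delta$ in that basis. It publishes the basis and the coefficients, rounded to multiples of $c_0/(4(n+\Lambda))$. Let $\tilde G$ be $G$ with the rounded gradient. Since $|t|\le1+\psi(t)$,

$$|\tilde G(h)-G(h)|\le c_0/4\qquad\text{whenever }\Psi(h)\le\Lambda.\tag{10}$$

### 3.2 CENTRAL PROBLEM

The set

$$\mathcal Q=\{h:\ \tilde G(h)\le-3c_0/4,\ \ g(x+h)\le\Delta_0\}$$

is public, compact and convex. We restrict it further by sampling, following the halving idea of Cohen et al. (2015).

For each weight $w$, let $\mathcal R$ start as the set of atoms of that weight. Repeat the following steps $\lceil\log_2(20nJ)\rceil$ times, or until $\mathcal R$ is empty.

1. The machines announce how many atoms of $\mathcal R$ they hold. Set $\alpha=40MA/(w|\mathcal R|)$.
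2. Publish $4d$ independent uniform atoms of $\mathcal R$. Their vectors are the rows of a matrix $U$.
3. Publish $S$ further independent uniform atoms of $\mathcal R$, called the *pool*.
4. Remove from $\mathcal R$ the *class* $\mathcal I=\{j\in\mathcal R: v_j=U^\top\theta_j\text{ for some }\|\theta_j\|_2\le1\}$.

There are at most $M$ classes. For each class, introduce a variable $u_{\mathcal I}\in\mathbb R^{4d}$ and the constraints

$$\|u_{\mathcal I}\|_2\le1,\qquad\|Uh-3\sqrt d\,\alpha^{1/p}u_{\mathcal I}\|_1\le4pd\alpha,\qquad\frac1S\sum_{j\in\text{pool}}\psi(v_j^\top h)\le\alpha.\tag{11}$$

The $\ell_1$ slack absorbs the atoms on which $\psi$ is linear. Let $u$ be the concatenation of the $u_{\mathcal I}$, and let $\mathcal C_0$ be the set of pairs $(h,u)$ with $h\in\mathcal Q$ that satisfy (11) for all classes. The central problem is

$$\min_{(h,u)\in\mathcal C}\|u\|_2^2,\tag{12}$$

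where $\mathcal C$ is $\mathcal C_0$ with the constraints added so far.

### 3.3 OVERALL ALGORITHM DESCRIPTION

Algorithm 1 searches for a direction. Its alternation of accepted and rejected steps comes from width reduction (Christiano et al., 2011, Adil et al., 2019).

**Algorithm 1** Direction$(x,\Delta)$

1. Build $\mathcal C\leftarrow\mathcal C_0$. Give every atom the load $s_j\leftarrow s_0$.
2. Repeat Steps 3–7 up to $(M+1)T$ times, then fail.
3. Publish $\tilde N_y$ for $y_j=\psi'(s_j)$. Add the constraint $\tilde N_y(h)\le\Lambda_2$ to $\mathcal C$.
4. Fail if $\mathcal C$ is empty. Otherwise let $(z,u)$ solve (12).
5. Publish $\tilde N_{y'}$ for $y_j'=\psi'(s_0+|v_j^\top z|/T)$.
6. If $\tilde N_{y'}(z)\le\Lambda_2$, *accept* $z$ and set $s_j\leftarrow s_j+|v_j^\top z|/T$. Otherwise *reject* $z$ and add the constraint $\tilde N_{y'}(h)\le\tilde N_{y'}(z)/2$ to $\mathcal C$.
7. If $T$ points have been accepted, return their average.

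**Algorithm 2** Outer loop

1. Set $x\leftarrow0$ and $\Delta\leftarrow\Delta_0$. Let $\eta$ be the largest power of $1/2$ with $\eta^{q-1}(1+2p\Lambda+C_0(p\Lambda)^p)\le c_0/4$.
2. While $\Delta>\epsilon\Delta_0/2$, run Algorithm 1 independently $\Theta(L)$ times. If some run returns $h$, set $x\leftarrow x+\eta h$. Otherwise halve $\Delta$.
3. Output $x$.

## 4 CONVERGENCE ANALYSIS

The proofs are in the Appendix. We first compare $\Psi$ with $D$.

**Lemma 2.** *For all $h$, $\Psi(h)\le A\,D(h)$ and $D(h)\le1+2p\Psi(h)+C_0(p\Psi(h))^p$.*

The trade-off between $T$ and $B$ comes from the next lemma. Write $\Psi_T(h)=T\Psi(h/T)$, so that $\Psi_T\le\Psi$.

**Lemma 3.** *There is $\Lambda_1$ with $A\le\Lambda_1=O(L^7)$ for which the following holds. Fix $h^\circ\in\mathcal Q$ with $\Psi(h^\circ)\le A$. With probability at least $1/2$:*

*(a) $(h^\circ,u^\circ)\in\mathcal C_0$ for some $u^\circ$;*

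*(b) all $(h,u),(h',u')\in\mathcal C_0$ with $\|u-u'\|_2^2\le1/T$ satisfy $\Psi_T(h-h')\le\Lambda_1$.*

**Lemma 4.** *Every output $h$ of Algorithm 1 lies in $\mathcal Q$ and satisfies $\Psi(h)\le\Lambda$. If some $h^\circ\in\mathcal Q$ has $\Psi(h^\circ)\le A$, the algorithm fails with probability at most $1/2$.*

**Theorem 1.** *Suppose that $\phi$ satisfies (3). For every $K$ and every $B\ge d$, Algorithm 2 achieves (5), with probability at least $2/3$, in*

$$\tilde O\big(1+d^{1/3}B^{-2/(3p)}\big)$$

*rounds.*

## 5 EXTENSION TO ARBITRARY CONVEX LOSSES

Without (3), the comparison (7) fails. Cutting-plane methods still apply, but their cost depends on a volume ratio that is unbounded in our setting. We first reduce this ratio by the reweighting scheme of Clarkson (1995), using a quantitative Helly theorem. We then run the center-of-gravity method with cuts that can be described by data points.

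**Theorem 2.** *For every convex $\phi$, every $K$ and every $B\ge d$, some protocol achieves (5) in $\tilde O(d)$ rounds. The hidden factors do not depend on $\phi$.*

## 6 LOWER BOUNDS

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $K\ge2$, $B\ge d\ge2$ and $\epsilon\le1/16$. Every protocol achieving (5) needs at least*

*(a) $c\,d^{1/3}B^{-2/(3p)}(\log B)^{-2/3}$ rounds if $p=p(\phi)<\infty$;*

*(b) $c\,d/\log B$ rounds if $p(\phi)=\infty$.*

*The hard instances have $n=O(dB\log B)$ and a strongly convex quadratic regularizer.*

Apply Theorem 1 for every $p>p(\phi)$, and combine it with Theorems 2 and 3. This gives the classification.

**Corollary 1.** *Fix $\phi$ and $\beta\ge1$. Let $K\ge2$, $B=\lceil d^\beta\rceil$, $d^{\beta+2}\le n\le2^{d^{o(1)}}$ and $2^{-d^{o(1)}}\le\epsilon\le1/16$. The optimal number of rounds on instances with at most $n$ data points is $d^{\,e(\phi,\beta)+o(1)}$, with $e$ given by (4).*

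For finite index, the critical message size for $d^{o(1)}$ rounds is therefore $d^{p(\phi)/2}$. For the smoothed hinge loss used by Yu et al. (2017), no polynomial message size lowers the exponent below one.

## 7 CONCLUSION

When the conditioning is unrestricted, the round complexity of distributed ERM is determined by the Assouad dimension of the curvature of the loss.

The result has three limitations. It counts a data point as one unit, and we do not determine the optimal message size when everything is counted in bits. The instances in Theorem 3(b) are exponentially ill-conditioned, so they do not exclude faster protocols whose cost grows with $\log\kappa$. Finally, the polylogarithmic factors in Theorem 1 are large, and we make no claim about practical performance.

## References

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019.

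D. Adil, B. Bullins, R. Kyng, and S. Sachdeva. Almost-linear-time weighted $\ell_p$-norm solvers in slightly dense graphs via sparsification. In *ICALP*, 2021.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In *STOC*, 2011.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

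M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

J. Fraser. *Assouad Dimension and Fractal Geometry*. Cambridge University Press, 2020.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

C. Gutiérrez and Q. Huang. Geometric properties of the sections of solutions to the Monge–Ampère equation. *Transactions of the AMS*, 2000.

A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*, 2022.

A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024.

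Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

D. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. In *COLT*, 2019.

X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. In *ITCS*, 2025.

M. Naszódi. Proof of a conjecture of Bárány, Katchalski and Pach. *Discrete & Computational Geometry*, 2016.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

S. Vempala, R. Wang, and D. Woodruff. The communication complexity of optimization. In *SODA*, 2020.

Y. Yu, S. Liu, and S. J. Pan. Communication-efficient distributed primal-dual algorithm for saddle point problems. In *UAI*, 2017.

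T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.

## APPENDIX

Throughout, $x^\star$ is a minimizer of $P$.

### A.1 PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* If $\omega(z,t)=0$ for some $t\ne0$, then (3) and (6) force $\mu=0$, so $\phi$ is affine.

Put $c_0=1/(3^pC_0)$. By (6) and (3),

$$\omega(z,t)\le\omega(z\pm t/2,\,3t/2)\le\omega(z\pm t/2,\,t/2)/c_0.$$

Substitute this into the identity

$$\omega(z,t)=2\omega(z,t/2)+\omega(z+t/2,t/2)+\omega(z-t/2,t/2).$$

We obtain $\omega(z,t/2)\le(\frac12-c_0)\omega(z,t)$, which defines $q>1$. Hence $\omega(z,t)=o(t)$, and $\phi$ is differentiable.

The function $E(t)=\phi(z+t)-\phi(z)-t\phi'(z)$ is nonnegative. It satisfies $E(t)+E(-t)=\omega(z,t)$ and $E(t)=2E(t/2)+\omega(z+t/2,t/2)$. These give the upper and lower bounds on $E$. ∎

*Proof of Lemma 2.* We have $2^{-l}\psi(t/r_{il})\le C_0D_i(t)$. This follows from (3) if $|t|\le r_{il}$, and from convexity of $D_i$ otherwise. Summing gives $\Psi\le AD$.

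For the other bound there are three cases.

- If $|t|\le r_{i,J-1}$, then $D_i(t)\le1/n$.
- If $r_{il}<|t|\le r_{i,l-1}$, then $D_i(t)\le2^{1-l}\le2p\cdot2^{-l}\psi(t/r_{il})$.
- If $|t|>r_{i0}$, then $D_i(t)\le C_0|t/r_{i0}|^p\le C_0(p\,\psi(t/r_{i0}))^p$.

Summing over $i$ proves the claim. ∎

### A.2 PROOF OF LEMMA 3

**The classes cover all atoms.** Append to $U$ one more uniform row from $\mathcal R$. The $4d+1$ leverage scores sum to at most $d$. The score of the new row is $1$ if it lies outside the span of the others. Otherwise it is $\|\theta\|_2^2/(1+\|\theta\|_2^2)$, where $\theta$ is its shortest representation in terms of the others.

So a row outside $\mathcal I$ has score above $1/2$. By exchangeability, this has probability at most $2d/(4d+1)<1/2$. Each repetition therefore at least halves $|\mathcal R|$ in expectation. With probability at least $19/20$, no atom is left over.

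**Part (a).** The mean of $\psi(v_j^\top h^\circ)$ over $\mathcal R$ is at most $\alpha/(40M)$. Apply Markov's inequality to the rows of $U$ and to the pool, for every class. With probability at least $19/20$, all these sample means are at most the corresponding $\alpha$.

Write $Uh^\circ=\xi+\zeta$, where $\xi$ keeps the entries of absolute value at most one. By (8), $\|\xi\|_p^p$ and $\|\zeta\|_1$ are both at most $4pd\alpha$. Hölder's inequality gives

$$\|\xi\|_2^2\le4d(p\alpha)^{2/p}\le9d\alpha^{2/p}.$$

Hence $u_{\mathcal I}=\xi/(3\sqrt d\,\alpha^{1/p})$ satisfies (11).

**Part (b).** Fix a class and its vectors $\theta_j$, and condition on everything drawn before its pool. Put

$$\rho=3\sqrt{d/T}\,\alpha^{1/p},\qquad\nu=8pd\alpha.$$

For a pair as in (b), the vector $e=U(h-h')$ equals $e'+e''$ with $\|e'\|_2\le\rho$ and $\|e''\|_1\le\nu$. Write $z_j=v_j^\top(h-h')$. For $j\in\mathcal I$ we have $z_j=\theta_j^\top e$, and so $|z_j|\le\rho+\nu$.

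We cover these vectors $e$ at a scale $t>0$ by a perceptron argument, as in Zhang (2002). Round the entries of $e''$ toward zero to multiples of $t$. The result $\hat e$ is $t$ times a sum of at most $\nu/t$ signed coordinate vectors, and

$$\|e-\hat e\|_2^2\le2\rho^2+2t\nu.$$

While some $j\in\mathcal I$ has $|\theta_j^\top(e-\hat e)|>t$, add $\pm t\theta_j$ to $\hat e$. With the appropriate sign, this lowers $\|e-\hat e\|_2^2$ by at least $t^2$. At the end, $\hat e$ is a sum of at most

$$k_t=3\nu/t+2\rho^2/t^2$$

terms. It therefore lies in a fixed set of size at most $(2n+8d+1)^{k_t}$.

Use the scales $t=\alpha,2\alpha,4\alpha,\dots$ up to $\rho+\nu$. There are $O(L)$ of them because $\alpha\ge1/n$. Each satisfies $t\le2\rho$ or $t\le2\nu$, so $k_t\ge1/2$.

Let $\mathbb P$ be the uniform measure on $\mathcal R$, and $\hat{\mathbb P}$ the empirical measure of the pool. For a fixed set $E$, the Chernoff bound gives $\mathbb P(E)\le2\hat{\mathbb P}(E)+8\tau/S$, except with probability $\exp(-\tau)$. Apply it with $\tau=O(Lk_t)$ to all the sets $\{j\in\mathcal I:|\theta_j^\top\hat e|>2t\}$. Except with probability $1/(20M)$, all pairs and scales satisfy

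$$\mathbb P(j\in\mathcal I,\ |z_j|>3t)\le2\hat{\mathbb P}(|z_j|>t)+O(Lk_t/S).\tag{13}$$

Let $F(t)=T\psi(t/T)$, so that $F(t)\le\min\{\psi(t),\,|t|,\,T^{1-p}|t|^p\}$. We claim that $F(t)k_t=O(\alpha S)$ at every scale.

- We always have $F(t)\nu/t\le\nu=O(\alpha d)$.
- If $t\le2\rho$, then $F(t)\rho^2/t^2\le2^pT^{1-p}\rho^p=6^p\alpha\,d^{p/2}T^{1-3p/2}$.
- If $t>2\rho$, then $F(t)\rho^2/t^2\le t\le2\nu$.

This proves the claim. With sums taken over the scales, (8) and convexity give

$$F(z)\le3\alpha+6^p\sum_tF(t)\mathbf 1[|z|>3t]\quad\text{for }|z|\le\rho+\nu,$$

$$\sum_tF(t)\mathbf 1[|z|>t]\le2\psi(z)\quad\text{for all }z.$$

By (11), the pool mean of $\psi(z_j)$ is at most $2^p\alpha$. Multiplying (13) by $F(t)$ and summing over the scales yields

$$\frac1{|\mathcal R|}\sum_{j\in\mathcal I}F(z_j)=O(L^2\alpha).$$

The class thus contributes $O(L^2MA)$ to $\Psi_T(h-h')$. All classes together contribute $O(L^2M^2A)=O(L^7)$. The three failure probabilities sum to at most $3/20$. ∎

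### A.3 PROOF OF LEMMA 4

**The output.** Let $\Phi=\sum_jw_j\psi(s_j)$. Initially $\Phi\le1$. For $s,t\ge0$,

$$\psi(s+t)-\psi(s)\le t\psi'(s+t)\le2^{p-1}t\,(\psi'(s)+\psi'(t)).$$

Accepting $z$ therefore raises $\Phi$ by at most

$$2^{p-1}\big(N_y(z)+N_{y'}(z)\big)/T\le2^p\Lambda_2/T.$$

So $\Phi\le\Lambda$ throughout. The output $h$ is an average of points of $\mathcal Q$ and satisfies $|v_j^\top h|\le s_j$. Hence $h\in\mathcal Q$ and $\Psi(h)\le\Lambda$.

**No constraint removes $h^\circ$.** Assume both conclusions of Lemma 3. The tangent inequality $\psi(\sigma|t|)\ge\psi'(s)(\sigma|t|-s)$ and (8) give

$$\psi'(s)|t|\le s\psi'(s)/\sigma+\sigma^p\psi(t).\tag{14}$$

For the constraint of Step 3, it follows that

$$\tilde N_y(h^\circ)\le4(p\Lambda/\sigma+\sigma^pA)\le\Lambda_2.$$

Now suppose that $z$ is rejected, so $\tilde N_{y'}(z)>\Lambda_2\ge1$. Let $h$ be any vector with $\Psi_T(h)\le\Lambda_1$. Apply (14) with $s=s_0+|v_j^\top z|/T$ and $t=v_j^\top h/T$, multiply by $Tw_j$, and sum. By (9),

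$$\tilde N_{y'}(h)\le\frac{4\big(1+\tilde N_{y'}(z)\big)}\sigma+4\sigma^p\Lambda_1<\frac{\tilde N_{y'}(z)}2.\tag{15}$$

In particular, $h^\circ$ satisfies the constraint of Step 6. So $\mathcal C$ is never empty.

**There are few rejections.** Let $(z',u')$ be the iterate after a rejected $(z,u)$. It satisfies the new constraint, so $\tilde N_{y'}(z-z')\ge\tilde N_{y'}(z)/2$. By (15), $\Psi_T(z-z')>\Lambda_1$. Lemma 3(b) then gives $\|u-u'\|_2^2>1/T$.

The point $(z,u)$ minimizes $\|u\|_2^2$ over a convex set containing $(z',u')$. Therefore

$$\|u'\|_2^2\ge\|u\|_2^2+\|u-u'\|_2^2>\|u\|_2^2+1/T.$$

The value of (12) never decreases and is at most $M$. There are thus at most $MT$ rejections, and $T$ points are accepted in time. ∎

### A.4 PROOF OF THEOREM 1

Suppose that Algorithm 1 returns $h$. By Lemma 4 and (10), $G(h)\le-c_0/2$. Convexity gives $G(\eta h)\le-c_0\eta/2$. Lemmas 1 and 2 give $D(\eta h)\le\eta^qD(h)\le c_0\eta/4$. By (7), the step lowers $P$ by at least $c_0\eta\Delta/4$. In particular, $P(x)\le\Delta_0$ at all times.

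Suppose next that $P(x)-P(x^\star)\ge\Delta$, and put $h^\star=x^\star-x$. By (7), $G(h^\star)\le-1-c_0D(h^\star)$. By convexity, $h^\circ=h^\star/\max\{1,D(h^\star)\}$ satisfies

$$G(h^\circ)\le-c_0,\qquad D(h^\circ)\le1,\qquad g(x+h^\circ)\le\Delta_0.$$

Lemma 2 and (10) give $\Psi(h^\circ)\le A$ and $h^\circ\in\mathcal Q$. By Lemma 4, $\Delta$ is then wrongly halved with probability $2^{-\Theta(L)}$.

Until such an error occurs, $P(x)-P(x^\star)\le2\Delta$. Each of the $O(L)$ values of $\Delta$ is then used for at most $1+8/(c_0\eta)=\tilde O(1)$ iterations, and the output satisfies (5). We cap the loop at this number of iterations. With a suitable constant in $\Theta(L)$, a union bound makes the error probability at most $1/3$.

It remains to count communication. We have $\nabla f(x)/\Delta=\sum_i\gamma_iv_{(i,0)}$, where $\gamma_i=r_{i0}\phi_i'(a_i^\top x)/(n\Delta)$. Since $\phi_i(a_i^\top x\pm r_{i0})\ge0$, Lemma 1 gives $|\gamma_i|\le1+\Delta_0/\Delta$. The published gradient coefficients are therefore $O(n/\epsilon)$ and take $O(L)$ bits each.

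The choice of $T$ gives $S=O(TB)$, so building $\mathcal C_0$ takes $\tilde O(T)$ rounds. The loop of Algorithm 1 sends $O(MT)$ messages of $\tilde O(d)$ units per machine. This also takes $\tilde O(T)$ rounds. ∎

### A.5 PROOF OF THEOREM 2

Scale the objective so that $\Delta_0=1$, and write $\ell_i(x)=\phi_i(a_i^\top x)/n$. Call $H_i=\{\ell_i\le2\}$ a *wall*. It is an intersection of at most two halfspaces and is determined by its data point.

Let $X_0=\{g\le2\}$ and $\Pi=X_0\cap\bigcap_iH_i$. Volumes are taken in the affine hull of $X_0$. Since $x^\star\in X_0$ is interior to every wall, $\Pi$ has positive volume.

We use the theorem of Naszódi (2016): if finitely many convex bodies in $\mathbb R^d$ have an intersection of positive volume, then at most $2d$ of them have an intersection whose volume is larger by a factor of at most $(2d)^{O(d)}$. Apply it to the sets $X_0\cap H_i$. It gives a set $\mathcal B$ of at most $2d$ walls, with intersection $\Pi_{\mathcal B}$ inside $X_0$.

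**Phase 1: reducing the volume.** Let $X$ be the intersection of $X_0$ with the walls published so far. Every wall starts with weight one. In each of $T_1=\lceil100d\ln(2n)\rceil$ steps, draw a public uniform point of $X$ and double the weights of the walls that it violates.

Each machine maintains the following invariant: every point of $X$ violates at most a $1/(20d)$ fraction of the machine's total weight $W$.

To do so it publishes nets. A $\delta$-net is a set of walls such that every point satisfying them violates at most a $\delta$ fraction of a given weighting. There are $(2n)^{O(d)}$ violation patterns, so random sampling shows that $\delta$-nets of size $O(dL/\delta)$ exist.

Initially, the machine publishes a $1/(40d)$-net. Let $J_1=1+\lfloor\log_2T_1\rfloor$. Whenever a dyadic block of $2^j$ steps ends, it publishes a $1/(2^{j+1}J_1)$-net for the weight added during that block. By induction, this added weight is at most $2^jW/(20d)$. A point of $X$ violates at most $W/(40dJ_1)$ of it. The elapsed steps split into at most $J_1$ blocks, so the invariant holds. In total each machine sends $\tilde O(d^2)$ data points, in $\tilde O(d)$ rounds.

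As long as $\operatorname{vol}X>2\operatorname{vol}\Pi_{\mathcal B}$, each step violates a wall of $\mathcal B$ with conditional probability at least $1/2$. If $T_1/3$ steps did so, one wall would have weight at least $2^{T_1/(6d)}$. This is impossible, since the invariant gives $W\le n\exp(T_1/(20d))$. By Azuma's inequality, with probability at least $2/3$ the phase ends with

$$\operatorname{vol}X\le2\operatorname{vol}\Pi_{\mathcal B}\le(2d)^{O(d)}\operatorname{vol}\Pi.$$

**Phase 2: cutting planes.** Let $x$ be the centroid of $X$. If $x$ violates a wall, that wall is published and $X$ is intersected with it.

Otherwise, let $\lambda_i$ be the affine minorant of $\ell_i$ at $x$ given by the right derivative of $\phi_i$. The affine function $2-\lambda_i$ is nonnegative on $\Pi$ and at most $2$ at $x$. By Fact 1, each machine writes the sum of its functions $2-\lambda_i$ in terms of at most $d+1$ of them, with coefficients in $[-n,n]$. It rounds the coefficients *up* to multiples of $\epsilon/(8n)$ and publishes the result, using $\tilde O(d)$ units.

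Subtract the published functions from $2n+g$. This gives a public convex function $m_x$ with

$$m_x\le P\ \text{ on }\Pi,\qquad m_x(x)\ge P(x)-\epsilon/4.$$

Intersect $X$ with $\{m_x<m_x(x)\}$.

In both cases the new set is convex and excludes the centroid. Its volume is therefore at most $1-1/e$ times the old volume (Grünbaum, 1960).

Since $P\le2n+2$ on $\Pi$, we have $P\le P(x^\star)+\epsilon/2$ on the set

$$E=x^\star+\frac{\epsilon}{4(n+1)}(\Pi-x^\star).$$

Within $O(dL)$ steps, $\operatorname{vol}X<\operatorname{vol}E$, so some $x'\in E$ has been removed. No wall removes it. Hence some query satisfies $m_x(x)\le m_x(x')\le P(x^\star)+\epsilon/2$. The query with the least value $m_x(x)$ satisfies (5). ∎

### A.6 PROOF OF THEOREM 3

The notation of Sections 3 and 4 is not used here, and all constants are universal.

Call $\chi$ a *copy* of $\phi$ if $\chi(\tau)=\alpha\phi_i(t\tau)$ for some $\alpha>0$, some real $t$ and some loss of the form (2). For $\alpha'>0$, an objective $\alpha'\sum_i\chi(a_i^\top x)+g(x)$ is then a positive multiple of an instance of (1).

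**Lemma 5.** *(a) If $p=p(\phi)<\infty$ and $s\ge3$, some copy satisfies $\chi(0)=0$, $\chi(\tau)\ge\tau-1$ for all $\tau$, and*

$$\chi(\tau)\le6\max\{|\tau|,1/s\}^p\qquad\text{for }|\tau|\le1.$$

*(b) If $p(\phi)=\infty$ and $\Gamma\ge2$ is an integer, some copy satisfies $\chi\le1/\Gamma$ on $[-\Gamma,0]$ and $\chi\ge1$ on $[1,\infty)$.*

*Proof.* Let $0<p'<p(\phi)$ and $s>1$. Since (3) fails for $p'$, there are $z$ and $0<t_0<t_1$ such that $k(t)=\omega(z,t)/t^{p'}$ satisfies $k(t_1)>s^{p'}k(t_0)$.

On $[t_0/s,t_0]$ we have $k\le s^{p'}k(t_0)$. A maximizer $t$ of $k$ on $[t_0/s,t_1]$ therefore exceeds $t_0$. It satisfies $\omega(z,t)>0$ and

$$\omega(z,\tau t)\le\tau^{p'}\omega(z,t)\qquad(1/s\le\tau\le1).$$

Take $y\in\partial\phi(z)$ and $E(r)=\phi(z+r)-\phi(z)-yr$. This is a loss of the form (2), and $E(r)+E(-r)=\omega(z,r)$. Change the sign of $t$ if necessary, so that $E(t)\ge\omega(z,t)/2$. The copy $\chi_0(\tau)=E(\tau t)/E(t)$ then satisfies

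$$\chi_0(0)=0,\qquad\chi_0(1)=1,\qquad\chi_0(\tau)\le2\max\{|\tau|,1/s\}^{p'}\quad(|\tau|\le1).$$

For (a), take $p'=p-1/\ln s$ and $\chi=\chi_0$. The bound $\chi(\tau)\ge\tau-1$ follows from convexity and nonnegativity.

For (b), take $s=2$ and $p'$ so large that $\chi_0(1/2)<\Gamma^{-\Gamma}$. Cut $[1/2,1]$ into $\Gamma$ equal intervals. One of them, $[\tau,\tau']$, has $\chi_0(\tau')>\Gamma\chi_0(\tau)$. Since $\chi_0$ is nondecreasing on $[0,\infty)$, the copy $\chi(r)=\chi_0(\tau+r/(2\Gamma))/\chi_0(\tau')$ has the required properties. ∎

We next need a version of pointer chasing (Nisan and Wigderson, 1993) for permutations, with no loss of a factor depending on the number of rounds. The proof uses the density-restoring partitions of Göös et al. (2017), which Mao et al. (2025) applied to pointer chasing.

Let $V_1,V_2$ be disjoint sets of size $N$. Machines 1 and 2 hold independent uniform bijections $V_1\to V_2$ and $V_2\to V_1$. Let $\pi$ be their union, viewed as a set of directed edges. Fix $v_0\in V_1$ and put $v_t=\pi^t(v_0)$. The length of the cycle through $v_0$ is uniform on $\{2,4,\dots,2N\}$.

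**Lemma 6.** *Suppose that a $T$-round protocol sends $b$ bits in total and outputs a list of at most $k$ vertices. If $N\ge C(b+k+T)$ for a sufficiently large constant $C$, the list contains all of $v_0,\dots,v_{24T}$ with probability at most $1/2$.*

*Proof.* Fix the coins and order the $2T$ messages. We reveal extra information while keeping the set of consistent inputs a product $X_1\times X_2$. Each $X_j$ has a set of *fixed* edges, common to all its members. Call $X_j$ *spread* if any $r$ further edges all occur in a uniform member with probability at most $(e^2/N)^r$. Both sets are spread initially, since $(N-r)!/N!\le(e/N)^r$.

To *restore* a set, choose a maximal family $F$ of further edges, possibly empty, that occurs with probability at least $(e^2/N)^{|F|}$. Split off the members containing $F$, and fix $F$ in that part. By maximality, the part is spread. Repeat on the remaining members. Finally, reveal which part contains the input.

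The *frontier* is the first vertex on the path from $v_0$ whose outgoing edge is not fixed. A message of machine $j$ is processed in two steps.

1. While the frontier lies in $V_j$, reveal and fix its outgoing edge.
2. Reveal the message and restore $X_j$.

Step 2 does not move the frontier, and it leaves both sets spread. We stop early if the path closes. We also stop if, before a message, the number $f$ of fixed edges exceeds $N/(2e^2)$.

*Movement of the frontier.* At the start of Step 1, consider the vertices with no fixed incoming edge. Each begins a chain of fixed edges, possibly empty. These chains are disjoint, so their lengths sum to at most $f$.

Each revealed edge lands at the start of a chain, and Step 1 continues only if that chain is nonempty. A sequence of $r$ landing vertices determines $r$ new edges, so it has probability at most $(e^2/N)^r$. The expected number of old edges appended to the path is thus at most

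$$\sum_{r\ge1}(e^2f/N)^r\le1.$$

The number of revealed edges exceeds the number of old edges by at most one. So the frontier advances by at most $3$ in expectation per message, and by at most $6T$ in expectation overall.

*Number of fixed edges.* Let $H=\sum_j\ln(N!/|X_j|)$, so that $H\ge f\ln(N/e)$. In expectation, a revealed edge raises $H$ by at most $\ln N$, and all messages together raise it by at most $b$.

A restoration raises $H$ by at most $|F|\ln(N/e^2)+\ln(1/\varrho)$. Here $\varrho$ is the fraction of the set remaining when the input's part is chosen, and $\mathbb E\ln(1/\varrho)\le\int_0^1\ln(1/t)\,dt=1$.

Let $f_1$ and $f_2$ count the edges fixed in Steps 1 and 2. Comparing the bounds on $H$ gives $\mathbb Ef_2\le\mathbb Ef_1+b+2T$. Since $\mathbb Ef_1\le6T$, we get $\mathbb Ef\le b+14T$.

*Conclusion.* The protocol can succeed only in one of four ways.

- The frontier advances $24T$ steps. This has probability at most $1/4$.
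- The path closes earlier. This has probability at most $12T/N$.
- We stop because $f$ is too large. This has probability at most $2e^2(b+14T)/N$.
- We reach the end, and the list contains the successor of the frontier. By spreadness, this has probability at most $e^2k/N$.

The sum is at most $1/2$ for large $C$. ∎

**The instances.** We embed the path using nearly orthogonal vectors, in the spirit of Nemirovski (1994). Suppose that a protocol uses $T\ge1$ rounds, with $T$ below the bound of Theorem 3. Put

$$\ell=24T,\qquad m=C_1\ell,\qquad N=\lceil C_2TB\log B\rceil.$$

The integer $C_1$, then $C_2$, then $1/c$ are chosen sufficiently large. Note that $\log N=O(\log B)$.

Give each vertex an independent public vector $u_v\sim\mathcal N(0,I/d)$, and set

$$g(x)=(1-u_{v_0}^\top x)^2+\frac{\|x\|_2^2}{96m}.$$

Each edge will contribute one data point, held by the owner of that edge. The other machines hold no data. A unit can then be encoded in $O(\log N)$ bits, so the protocol sends $b=O(TB\log N)$ bits.

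In each case below we choose numbers $\xi_t\in[0,1]$ for $|t|\le m$, with $\xi_0=1$ and $\xi_{\pm m}=0$. With probability at least $9/10$, the following three properties hold.

1. The vertices $v_{-m},\dots,v_m$ are distinct.
2. The Gram matrix of any set of at most $769m$ of the vectors $u_v$ has its spectrum in $[1/2,2]$. This is the restricted isometry property of Gaussian matrices (Baraniuk et al., 2008). It applies because $m\log N/d$ is sufficiently small.
3. Let $x^\circ$ be the shortest vector with $u_{v_t}^\top x^\circ=\xi_t$ for $|t|\le m$. Then $\|x^\circ\|_2^2\le6m$, and every other vertex satisfies $|u_v^\top x^\circ|\le\delta$, where $\delta=O(\sqrt{m\log N/d})$.

In the third property, the norm bound follows from the second. The bound by $\delta$ is a Gaussian tail bound, since the other vectors are independent of $x^\circ$. Fix the vectors so that the three properties hold with probability at least $9/10$ over $\pi$.

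We will check that $P(0)\le\Delta_0:=2$ and that the loss term at $x^\circ$ is at most $1/16$. Since $g(x^\circ)\le1/16$, a successful output then has $P(\hat x)\le1/4$. Writing $\hat\xi_t=u_{v_t}^\top\hat x$, this gives

$$1/2\le\hat\xi_0\le3/2,\qquad\|\hat x\|_2^2\le24m.$$

By the second property, the list $\{v:u_v^\top\hat x\ge1/4\}$ has at most $768m$ members. We will also check that $\hat\xi_0-\hat\xi_t\le1/4$ for $0\le t\le\ell$. The list then contains $v_0,\dots,v_\ell$ with probability at least $\frac9{10}\cdot\frac23>\frac12$. This contradicts Lemma 6.

**Case (a).** Take $\chi$ from Lemma 5(a) with $s=C_1(N/\ell)^{1/p}$. Define

$$P(x)=\frac1\ell\sum_v\chi\big(8\ell\,(u_v-u_{\pi(v)})^\top x\big)+g(x),\qquad\xi_t=1-\frac{|t|}m.$$

Then $P(0)=1$. We have $\ell\delta s=O(T^{3/2}B^{1/p}d^{-1/2}\log B)$, so the bound on $T$ gives $16\ell\delta\le1/s$.

At $x^\circ$, the $2m$ edges from $v_{-m}$ to $v_m$ have arguments $\pm8/C_1$. All other edges have arguments of absolute value at most $16\ell\delta$. Since $p\ge2$, the loss term is at most

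$$\frac6\ell\Big(2m\,(8/C_1)^2+2Ns^{-p}\Big)\le\frac{768}{C_1}+\frac{12}{C_1^2}\le\frac1{16}.$$

At $\hat x$, sum the inequality $\tau\le1+\chi(\tau)$ over the first $t\le\ell$ edges of the path. This gives

$$8\ell(\hat\xi_0-\hat\xi_t)\le\ell+\ell P(\hat x)\le2\ell,$$

as required.

**Case (b).** Take $\chi$ from Lemma 5(b) with $\Gamma=\max\{2^{m+2},32N\}$, and put $\vartheta=1/(2^m-1)$. Define

$$P(x)=\sum_v\chi\Big(2^m\big(2u_v-u_{\pi(v)}-(1+\vartheta)u_{v_0}\big)^\top x\Big)+g(x).$$

Let $\xi_t=1+\vartheta-2^t\vartheta$ for $0\le t\le m$, and $\xi_t=0$ for $t<0$. The bound on $T$ gives $\delta\le1/3$.

At $x^\circ$, the edges from $v_0$ to $v_m$ have argument zero. Every other edge has $|u_v^\top x^\circ|\le\delta$ and $u_{\pi(v)}^\top x^\circ\in[-\delta,1]$, so its argument lies in $[-2^{m+2},0]$. The loss term is therefore at most $2N/\Gamma\le1/16$, both at $x^\circ$ and at $0$.

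At $\hat x$, every argument is below one, because $P(\hat x)<1$. Hence

$$\hat\xi_0-\hat\xi_{t+1}\le2(\hat\xi_0-\hat\xi_t)+\vartheta\hat\xi_0+2^{-m}\le2(\hat\xi_0-\hat\xi_t)+2^{2-m}.$$

By induction, $\hat\xi_0-\hat\xi_t\le2^{t+2-m}\le1/4$ for $0\le t\le\ell$. This completes the proof. ∎
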